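# A Discrepancy Bound on the Trade-off between Query Types in the Exact Learning Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider deterministic exact learners that ask equivalence queries with arbitrary hypotheses and, interleaved in any order, at most $s$ other queries with at most $k$ possible answers each. Let $N=k^s$. For a class of VC-dimension $d$, the counting argument of Klasner and Simon shows that $d/2-O(\sqrt{d\log N})$ equivalence queries remain necessary. We improve this bound to $d/2-O(\sqrt N)$ for $N\le d$, and to $d/2-O(\sqrt{d\log(2N/d)})$ for $N\ge d$. For the powerset and $4\le N\le 2^d$, the subtracted terms are optimal up to a constant factor. In particular, $\log_k d+O(1)$ queries with $k$ answers are necessary and sufficient to learn the powerset with $d/2-\sqrt d$ equivalence queries, whereas counting gives only a constant lower bound. The result extends Spencer's discrepancy theorem from coverings of the cube by Hamming balls to coverings by arbitrary classes of bounded Littlestone dimension. The proof combines an adversary that penalizes changes of hypothesis with a balancing theorem for adaptively chosen vectors.

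**Key words:** Query learning; Lower bounds; Vapnik-Chervonenkis dimension; Littlestone dimension; Discrepancy.

# 1 Introduction

## 1.1 Exact Learning with Two Query Budgets

We work in Angluin's model [1], with the conventions of Klasner and Simon [8]. A *concept class* is a family $\mathcal C$ of subsets of a finite domain. A deterministic learner with unlimited computing power asks queries about a hidden target $C\in\mathcal C$. It has succeeded when only one concept agrees with the answers. Two kinds of queries are available.

**Equivalence Query (EQ)** The learner proposes any subset of the domain as a *hypothesis*. If the hypothesis is wrong, an adversary returns a *counterexample*, that is, an instance on which it differs from the target.

**$k$-ary Query** The learner asks any question about the target that has at most $k\ge2$ possible answers. Membership queries are an example with $k=2$.

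Let $T_k(\mathcal C,s)$ be the least $t$ such that some learner always succeeds with at most $s$ $k$-ary queries and at most $t$ EQs. The two kinds may be interleaved arbitrarily. The value $T_k(\mathcal C,0)$ is the *Littlestone dimension* of $\mathcal C$ [9].

Throughout, $N=k^s$ and $\log=\log_2$. All constants hidden in $O(\cdot)$ are absolute.

## 1.2 Counting, Covering and Discrepancy

A set $Y$ is *shattered* by $\mathcal C$ if each subset of $Y$ has the form $C\cap Y$ with $C\in\mathcal C$. The *VC-dimension* of $\mathcal C$ is the largest size of a shattered set. We write $\mathcal C_d$ for the powerset of $[d]=\{1,\dots,d\}$ and identify it with the cube $\{\pm1\}^d$. Let $\Phi_t(d)=\sum_{i\le t}\binom di$.

The bounds of [8] in terms of the VC-dimension rest on two conditions. If a class of VC-dimension $d$ can be learned with budgets $s$ and $t$, then

$$k^s\ \ge\ 2^d/\Phi_t(d). \tag{1}$$

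This is Inequality (9) of [8], applied to a shattered set. Conversely, these budgets suffice for $\mathcal C_d$ if

$$k^s\ \ge\ \lceil d\cdot 2^d/\Phi_t(d)\rceil. \tag{2}$$

Indeed, that many Hamming balls of radius $t$ cover the cube. The $k$-ary queries select a ball containing the target, and $t$ EQs find the target inside it ([10]; see also the proof of Theorem 2.12 in [8]).

The factor $d$ between (1) and (2) matters most when $s$ is small. One binary query reduces the number of EQs for $\mathcal C_d$ from $d$ to $\lfloor d/2\rfloor$, because two antipodal balls of that radius cover the cube. Inequality (1) leaves open whether a constant number of further queries can save another $\sqrt d$ EQs.

For learners that merely select a ball, discrepancy theory rules this out. Define

$$\Delta(d,N)=\begin{cases}\sqrt N&\text{if }N\le d,\\ \sqrt{d\log(2N/d)}&\text{if }N\ge d.\end{cases}$$

Spencer's theorem [14] says that any $g_1,\dots,g_d\in[-1,1]^N$ admit signs $x_j$ with $\|\sum_jx_jg_j\|_\infty=O(\Delta(d,N))$. Hence $N$ balls that cover the cube need radius $d/2-O(\Delta(d,N))$. A general learner, however, has no fixed centers. It may change its entire hypothesis after each counterexample, and it may postpone its $k$-ary queries.

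## 1.3 New Results and Related Work

We show that this freedom gains at most a constant factor in the subtracted term. There are absolute constants $K,\kappa>0$ such that every class $\mathcal C$ of VC-dimension $d\ge1$ satisfies

$$T_k(\mathcal C,s)\ \ge\ \frac d2-K\Delta(d,k^s), \tag{3}$$

while

$$T_k(\mathcal C_d,s)\ \le\ \frac d2-\kappa\Delta(d,k^s)\qquad\text{if }4\le k^s\le2^d. \tag{4}$$

The main result is (3). Bound (4) follows from classical coverings. We also obtain the following.

1. For $d\ge4$ and $1\le f\le\sqrt d$, learning $\mathcal C_d$ with at most $d/2-f$ EQs takes $2\log_kf+O(1)$ $k$-ary queries. The right-hand side of (1) is bounded in this range. The case $f=\sqrt d$ shows that the factor $d$ in (2) cannot be replaced by $o(d)$, whatever learner is used (Corollary 2.7).

2. If $N$ classes cover $\{\pm1\}^d$, one of them has Littlestone dimension at least $d/2-K\Delta(d,N)$ (Corollary 2.5). For Hamming balls, this is Spencer's theorem for sign matrices.

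3. Spencer's bound can be attained, with probability at least $1/2$, for adaptively chosen sign vectors. This holds even if a random $4/5$ of them receive uniform signs and the remaining signs can only be slightly biased afterwards (Theorem 2.2).

The total number of queries was studied by Maass and Turán [10], Auer and Long [2], and Klasner and Simon [8]. To our knowledge, (1) was the best general lower bound for separate budgets. Our improvement concerns small $s$. For $k^s\ge d^{1+\varepsilon}$ with fixed $\varepsilon>0$, Inequality (1) already gives the right order of the subtracted term. We do not improve the bounds of [8] on the minimum of $s+t$.

If every sign must be chosen on arrival, adaptively chosen vectors can force discrepancy of order $\sqrt{d\log d}$ for $N=d$ (see [3]). Gupta et al. [6] recover Spencer's bound by allowing the algorithm to revise signs of its choice. Our adversary has much less control, because its choices must remain hidden from the learner.

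Several tools are borrowed. We simulate one copy of the learner for each sequence of answers, as Auer and Long do [2]. The slightly biased signs form a source in the sense of Santha and Vazirani [13]. Appendix A uses Maurey's sampling method [12] with a separate net for each order of magnitude, as in work of Bourgain [4] and of Haviv and Regev [7]. The determinant argument in Subsection 3.2 is familiar from online row sampling [5].

# 2 The General Lower Bound

Subsection 2.1 replaces a learner by $N$ predictors that receive only counterexamples. Subsection 2.2 states the balancing theorem. In Subsection 2.3, we construct an adversary against which a predictor gains almost nothing by revising its first guess for an instance. Subsection 2.4 balances these guesses, and Subsection 2.5 treats tightness.

## 2.1 Predictors and Teachers

A *predictor* maps each finite sequence of labelled instances from $[d]\times\{\pm1\}$ to a hypothesis $h\in\{\pm1\}^d$. A *teacher for* $x\in\{\pm1\}^d$ is a deterministic procedure that receives hypotheses one after another. It responds to $h$ either by stopping or by returning a counterexample $(j,x_j)$ with $h_j\ne x_j$. A teacher knows a predictor only through its hypotheses.

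**Lemma 2.1** *Suppose that, for any $N=k^s$ predictors, there are a target $x$ and a single teacher for $x$ that gives each predictor, run separately, at least $M$ counterexamples. Then $T_k(\mathcal C,s)\ge M$ for every class $\mathcal C$ of VC-dimension $d$.*

**Proof** Identify a shattered set with $[d]$ and fix a learner. For each $a\in[k]^s$, define a predictor $A_a$ that simulates the learner. It answers the $i$-th $k$-ary query with the $a_i$-th possible answer, and it answers EQs with the counterexamples it has received. Its output is the restriction to $[d]$ of the next hypothesis, or of the identified concept if the learner has halted. If the simulation breaks down, the output is arbitrary.

Take $x$ and the teacher for these predictors, and choose a concept $C$ with restriction $x$. Run the learner, answering its $k$-ary queries correctly for $C$ and passing its restricted hypotheses to the teacher. Continue until the teacher stops or the learner halts.

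Let $a\in[k]^s$ extend the sequence of answers given. The teacher has seen exactly the hypotheses of $A_a$. If the learner has halted, the next hypothesis of $A_a$ is $x$, and the teacher must stop. In either case, the learner has received all the counterexamples that $A_a$ receives. •

## 2.2 A Balancing Theorem

Let $\pi_1,\dots,\pi_d$ be independent, with values $+1,-1,0$ taken with probabilities $2/5,2/5,1/5$. Call the indices in $B=\{j:\pi_j=0\}$ *deferred*, and put $x_j=\pi_j$ for $j\notin B$.

A *completion* assigns signs to the deferred indices, one at a time. In each step, it selects an unsigned $j\in B$ and a *bias* $p_j\in[-1/5,1/5]$. Then $x_j\in\{\pm1\}$ is drawn with mean $p_j$. The selection is a function of $\pi$, of the signs drawn so far, and of an independent random seed.

**Theorem 2.2** *For $j=1,\dots,d$, let $g_j\in\{\pm1\}^N$ be a function of $\pi_1,\dots,\pi_{j-1}$. There is a completion such that, with probability at least $1/2$,*

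$$\Big\|\sum_{j=1}^dx_jg_j\Big\|_\infty=O(\Delta(d,N)).$$

The proof is given in Section 3.

## 2.3 The Three-Pass Adversary Strategy

Fix $N$ predictors. Give each index $j$ a *type* $\tau_j\in\{1,2,3\}$, with probabilities $4/5,4/25,1/25$, a uniform sign $\xi_j$, and a uniform number $\omega_j\in[0,1]$. All these variables are independent. Put $\pi_j=\xi_j$ if $\tau_j=1$, and $\pi_j=0$ otherwise.

Any completion can be carried out with these data. When it selects $j$ and $p_j$, put $x_j=\xi_j$ if $\tau_j=2$. If $\tau_j=3$, use $\omega_j$ to draw $x_j$ with mean $5p_j$. Given everything the completion has seen, the two cases have probabilities $4/5$ and $1/5$, and $\xi_j$ is uniform. So $x_j$ has mean $p_j$, as required.

The teacher for $x$ makes three passes. Passes 1 and 2 each visit $1,\dots,d$ in this order. Pass 3 visits $B$ in the order used by the completion. An index of type $r$ is *released* at its visit in Pass $r$ and stays released. With $h$ denoting the current hypothesis, a visit to $j$ applies the following rules in order.

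**Rule 1** If this is Pass 1, record the *guess* $g(j)=h_j$ and declare $j$ *open*.

**Rule 2** If $j$ is open and released and $x_j\ne g(j)$, close $j$, return it as a counterexample, and receive a new hypothesis.

**Rule 3** While some open index $l$ has $h_l\ne g(l)$, *audit* the least such $l$ and close it. If $l$ is released, return it as a counterexample and receive a new hypothesis; the audit is then a *hit*. Otherwise the audit is a *miss*, and nothing is returned.

The teacher stops after Pass 3. Between visits, every open $j$ satisfies $h_j=g(j)$, and every open released $j$ satisfies $x_j=g(j)$. Hence all returned instances are valid counterexamples.

Until $g(j)$ is recorded, the run depends only on $\pi_1,\dots,\pi_{j-1}$. Let $g_j\in\{\pm1\}^N$ list the guesses $g(j)$ of the $N$ predictors. These vectors do not depend on the completion, and they satisfy the assumption of Theorem 2.2.

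**Lemma 2.3** *Fix a completion, a predictor and $\lambda>0$. With probability at least $1-2^{-\lambda}$, the predictor receives at least $|\{j:x_j\ne g(j)\}|-\lambda$ counterexamples.*

**Proof** Every index is eventually released. Thus an index with $x_j\ne g(j)$ is either returned under Rule 2 or closed by a miss. The number of counterexamples is therefore at least

$$|\{j:x_j\ne g(j)\}|+\#\text{hits}-\#\text{misses}. \tag{5}$$

We show that every audit is a hit with conditional probability at least $2/3$. Expose the random data gradually, as follows.

- At a visit to an open $j$ in Pass $r\in\{1,2\}$, expose only whether $(\tau_j,\xi_j)=(r,-g(j))$.
- At an audit, expose only whether the audited index is released.
- At the start of Pass 3, expose $\pi_1,\dots,\pi_d$ and the seed of the completion.
- At a visit to any $j$ in Pass 3, expose $(\tau_j,\xi_j,\omega_j)$.

The exposed information determines the run so far. In particular, the next index and its bias in Pass 3 depend only on $\pi$, the seed, and the signs of indices already visited in that pass.

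Apart from the independent seed, each exposure concerns a single index and is determined by earlier exposures. So the conditional distribution of the data of $j$ is the original distribution, conditioned on what has been exposed about $j$.

Each index is audited at most once. Just before an audit of $j$, there are three cases.

**Case 1** Index $j$ has had only its first visit. We know only that $(\tau_j,\xi_j)\ne(1,-g(j))$. The probability of a hit is $\frac{2/5}{2/5+1/5}=\frac23$.

**Case 2** Pass 2 is in progress and has visited $j$. The pair $(2,-g(j))$ is excluded as well. The probability of a hit is $\frac{2/5+2/25}{2/5+2/25+1/25}=\frac{12}{13}$.

**Case 3** Pass 3 is in progress. If $j\notin B$ or if Pass 3 has visited $j$, a hit is certain. Otherwise its probability is $\frac{2/25}{2/25+1/25}=\frac23$.

Since $\frac13\cdot2+\frac23\cdot\frac12=1$, the quantity $2^{\#\text{misses}-\#\text{hits}}$ is a supermartingale over the at most $d$ audits. Markov's inequality and (5) complete the proof. •

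## 2.4 Derivation of the General Lower Bound

**Theorem 2.4** *There is an absolute constant $K$ such that, for all $k\ge2$, $s\ge0$ and every class $\mathcal C$ of VC-dimension $d\ge1$,*

$$T_k(\mathcal C,s)\ge d/2-K\Delta(d,k^s).$$

**Proof** For $N>2^d$, the bound is trivial when $K\ge1$. Let $N\le2^d$, and fix $N$ predictors. Apply Theorem 2.2 to their guess vectors $g_j$, and use the resulting completion in the strategy of Subsection 2.3.

Apply Lemma 2.3 to each predictor with $\lambda=\log(4N)$. The total failure probability is at most $1/2+1/4$. Fix an outcome for which nothing fails. It defines a target $x$ and one deterministic teacher.

The guesses of predictor $a$ differ from $x$ in exactly $\frac12\big(d-\sum_jx_j(g_j)_a\big)$ positions. Hence every predictor receives at least

$$\frac d2-O(\Delta(d,N))-\log(4N)$$

counterexamples. Since $N\le2^d$, we have $\log(4N)=O(\Delta(d,N))$. Lemma 2.1 now gives the theorem. •

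**Corollary 2.5** *If $N\ge2$ classes cover $\{\pm1\}^d$, one of them has Littlestone dimension at least $d/2-K\Delta(d,N)$.*

**Proof** One $N$-ary query selects a class containing the target. Apply Theorem 2.4 with $k=N$ and $s=1$. •

## 2.5 Tightness of the General Lower Bound

The next theorem combines the Hadamard example from discrepancy theory [11] with the covering behind (2).

**Theorem 2.6** *There is an absolute constant $\kappa>0$ such that $T_k(\mathcal C_d,s)\le d/2-\kappa\Delta(d,k^s)$ whenever $4\le k^s\le2^d$.*

**Proof** It suffices to cover the cube by $N$ balls of at most this radius. Let $K_1$ be a large constant.

Suppose that $N\le K_1d$. Let $n$ be the largest power of two with $n\le\min\{N/4,d\}$, and let $H_1,\dots,H_n$ be the rows of a Hadamard matrix of order $n$. Use the at most $4n$ centers $(\pm H_i,\pm\mathbf 1)$, where $\mathbf 1$ has length $d-n$. By Parseval's identity, the first $n$ coordinates of any $x$ have inner product at least $\sqrt n$ with some $\pm H_i$. So $x$ is within distance $(d-\sqrt n)/2$ of a center. In this range, $\Delta(d,N)=O(\sqrt n)$.

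Suppose that $N>K_1d$. The standard lower estimate for the binomial tail gives absolute constants $c_1,c_2>0$ with

$$2^{-d}\Phi_{\lfloor d/2-f\rfloor}(d)\ge c_1e^{-c_2f^2/d}\qquad(0\le f\le d/2).$$

Put $f=\kappa\Delta(d,N)$. For small $\kappa$ and large $K_1$, we have $f\le d/2$, and the right-hand side is at least $c_1\sqrt{d/(2N)}\ge2d/N$. Thus (2) holds with $t=\lfloor d/2-f\rfloor$. •

For $k=2$, membership queries suffice to attain this bound on a suitable class. Following [10], append to each concept the $s$-bit address of a ball containing it. The resulting class still has VC-dimension $d$.

**Corollary 2.7** *Let $d\ge4$ and $1\le f\le\sqrt d$. The least $s$ with $T_k(\mathcal C_d,s)\le d/2-f$ is $2\log_kf+O(1)$.*

**Proof** Since $\Delta(d,N)\le\sqrt{2N}$, Theorem 2.4 requires $N\ge f^2/(2K^2)$.

Conversely, let $N\ge K_2f^2$ for a large constant $K_2\ge4$. Then $\kappa\Delta(d,N)\ge f$. This is immediate if $N\le d$ or $f\le\kappa\sqrt d$. Otherwise it follows from $N/d\ge K_2\kappa^2$ and $f\le\sqrt d$. Theorem 2.6 applies if $N\le2^d$, and no EQ is needed if $N>2^d$. •

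# 3 Balancing with Deferred Signs

This section proves Theorem 2.2. The deferred signs are drawn in rounds, and the biases of each round cancel most of the random error of the previous round. Subsection 3.1 bounds the error that cannot be cancelled.

For $d\gg N$, these residual errors could accumulate over many rounds. To prevent this, Subsection 3.2 divides the vectors into strata, so that one stratum can absorb most of the residual error of the next. Subsection 3.3 constructs the completion.

## 3.1 A Technical Lemma

Let $\theta=10^{-3}$. Consider a finite random sequence $(g_j,\hat g_j,\eta_j,\zeta_j)_j$ with

$$g_j\in[-1,1]^N,\qquad\hat g_j\in\mathbb R^D,\qquad\eta_j\in[-2,2],\qquad\zeta_j\in\{0,1\}.$$

In the application, $\eta_j$ is a random error, and $\zeta_j$ indicates that $j$ is available for correcting errors. Let $\mathcal G_j$ be the list of pairs $(g_l,\hat g_l)$ with $l\le j$. We call the sequence *$n$-regular* if on every outcome at most $n$ of the pairs $(g_j,\hat g_j)$ are nonzero, and

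$$\mathbb E[\eta_j\mid\mathcal G_j,\eta_1,\dots,\eta_{j-1}]=0,\qquad \mathbb E[\zeta_j\mid\mathcal G_j,\zeta_1,\dots,\zeta_{j-1}]\ge\tfrac1{10}. \tag{6}$$

Define

$$\Gamma(z)=\sum_j\Big(\eta_jz_j+\theta|z_j|-\tfrac15\zeta_j|z_j|\Big),$$

$$Z=\{(\langle u,g_j\rangle)_j:\|u\|_1\le1\},\qquad\hat Z=\{(\langle y,\hat g_j\rangle)_j:\|y\|_1\le1\}.$$

Finally, put $\rho(n)=\sqrt{n\ln(2+N/n)}$ and $\rho(0)=0$. The function $\rho$ is increasing and concave, and

$$\rho(2^{-r}n)\le2^{-r/2}\sqrt{r+1}\,\rho(n)\qquad(r\ge0). \tag{7}$$

**Lemma 3.1** *Every $n$-regular sequence has the following properties.*

1. $\mathbb E\max_{z\in Z}\Gamma(z)=O(\rho(n))$.
2. *Let $b\ge2$ and $n,D\le16b^2N$. If $\|\hat g_j\|_2^2\le N/b$ for all $j$ and all outcomes, then $\mathbb E\max_{z\in Z\cap\hat Z}\Gamma(z)=O(b^{-1/4}\sqrt N)$.*

The proof is in Appendix A.

## 3.2 Stratification of the Vectors

Let $g_1,\dots,g_d$ be as in Theorem 2.2. Let $b_0\ge2$ be an integer constant, to be fixed later, and put $b_i=2^ib_0$. We partition $[d]$ into *strata* $S_0,S_1,\dots$, and put $S_{-1}=\emptyset$.

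If $d\le N$, let $S_0=[d]$. Otherwise, process $j=1,\dots,d$ in order. Put $j$ into $S_i$ for the least $i\ge0$ such that

$$g_j^{\mathsf T}Q_{i,j}^{-1}g_j>\frac1{b_{i+1}},\qquad\text{where}\quad Q_{i,j}=NI+\sum_{l\in S_i,\ l<j}g_lg_l^{\mathsf T}.$$

Such an $i$ exists, because the left-hand side equals 1 for an empty stratum. The stratum of $j$ is a function of $\pi_1,\dots,\pi_{j-1}$.

For $i\ge0$, define the convex body

$$P_i=[-1,1]^N+\frac1{\sqrt N}\sum_{l\in S_{i-1}}[-1,1]\,g_l.$$

Its support function is the norm

$$\|u\|_{(i)}=\|u\|_1+\frac1{\sqrt N}\sum_{l\in S_{i-1}}|\langle u,g_l\rangle|.$$

**Lemma 3.2** *Let $D_i=16b_i^2N$.*

1. *For all $i\ge0$, we have $|S_i|\le D_i$.*
2. *Let $i\ge1$. For each $j\in S_i$, there is $\hat g_j\in\mathbb R^{D_i}$, determined by $\pi_1,\dots,\pi_{j-1}$, with $\|\hat g_j\|_2^2\le N/b_i$. These vectors have the following property: for every $u$ there is $y$ with $\|y\|_1=\|u\|_{(i)}$ and $\langle y,\hat g_j\rangle=\langle u,g_j\rangle$ for all $j\in S_i$.*

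**Proof** We may assume $d>N$. Adding $j$ to $S_i$ multiplies the determinant of $Q_{i,j}$ by $1+g_j^{\mathsf T}Q_{i,j}^{-1}g_j$. The final matrix, divided by $N$, has trace $N+|S_i|$. The inequality of arithmetic and geometric means gives

$$(1+1/b_{i+1})^{|S_i|}\le(1+|S_i|/N)^N.$$

With $a=|S_i|/N$, it follows that $a/(2b_{i+1})\le\ln(1+a)\le\sqrt a$. Hence $a\le4b_{i+1}^2=16b_i^2$, which proves Part 1.

For Part 2, list $S_{i-1}$ in increasing order. Put $w=Q_{i-1,j}^{-1}g_j$, and define

$$\hat g_j=\Big(Nw,\ \big(\sqrt N\langle g_l,w\rangle\big)_{l\in S_{i-1},\,l<j}\Big),\qquad y=\Big(u,\ \big(\langle u,g_l\rangle/\sqrt N\big)_{l\in S_{i-1}}\Big).$$

Pad both vectors with zeros to length $D_i\ge N+D_{i-1}$. Then $\|y\|_1=\|u\|_{(i)}$ and $\langle y,\hat g_j\rangle=\langle u,Q_{i-1,j}w\rangle=\langle u,g_j\rangle$. Since $j$ was not put into $S_{i-1}$,

$$\|\hat g_j\|_2^2=N\,g_j^{\mathsf T}Q_{i-1,j}^{-1}g_j\le N/b_i.\qquad•$$

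For $j\in S_0$, we put $\hat g_j=0$.

## 3.3 Proof of Theorem 2.2

**The completion.** The seed gives each $j\in B$ an independent *round* $\ell_j\ge1$, with $\Pr[\ell_j=r]=2^{-r}$. Put $\ell_j=0$ for $j\notin B$, and let $S_i^r=\{j\in S_i:\ell_j\ge r\}$.

The strata are processed from the highest nonempty one down to $S_0$. Stratum $S_i$ receives *carries* $\alpha_j\in[-\theta,\theta]$, $j\in S_i$, from the stratum processed before it. For the highest stratum, the carries are zero.

Within $S_i$, we perform steps $r=0,1,\dots$ until $S_i^r$ is empty. In Step 0, the signs $x_j=\pi_j$ of round 0 are already known, and we put $p_j=0$ for them. In Step $r\ge1$, we draw the signs of the indices of round $r$ in increasing order, using the biases $p_j$ chosen in Step $r-1$. In both cases, we then define, for $j\in S_i^r$,

$$\eta_j=(x_j-p_j)\,\mathbf 1[\ell_j=r],\qquad\zeta_j=\mathbf 1[\ell_j=r+1].$$

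With $\Gamma$ formed from these variables, let

$$G_{i,r}=\max_{\|u\|_{(i)}\le1}\Gamma\big((\langle u,g_j\rangle)_{j\in S_i^r}\big)\ \ge\ 0.$$

Step $r$ ends by choosing biases $p_j\in[-1/5,1/5]$ for round $r+1$ such that

$$\sum_{j\in S_i^r}\big(\eta_j+\alpha_j\mathbf 1[r=0]+\zeta_jp_j\big)g_j\ \in\ G_{i,r}P_i. \tag{8}$$

Such biases exist. Otherwise, the compact convex set of possible left-hand sides could be strictly separated from $G_{i,r}P_i$. This would give a vector $u$ for which $z_j=\langle u,g_j\rangle$ satisfies

$$\sum_{j\in S_i^r}\Big((\eta_j+\alpha_j\mathbf 1[r=0])z_j-\tfrac15\zeta_j|z_j|\Big)>G_{i,r}\|u\|_{(i)}.$$

The left-hand side is at most $\Gamma(z)$. Since $\Gamma$ is positively homogeneous, this contradicts the definition of $G_{i,r}$.

Put $G_i=\sum_rG_{i,r}$. When (8) is summed over $r$, the biases cancel, and we get $\sum_{j\in S_i}(x_j+\alpha_j)g_j\in G_iP_i$. Thus

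$$\sum_{j\in S_i}(x_j+\alpha_j)g_j=e_i+\sum_{l\in S_{i-1}}\alpha_lg_l \tag{9}$$

for some $e_i$ with $\|e_i\|_\infty\le G_i$ and some $\alpha_l$ with $|\alpha_l|\le G_i/\sqrt N$.

For $i\ge1$, these $\alpha_l$ become the carries of $S_{i-1}$, provided that $G_i\le\theta\sqrt N$. Otherwise we declare *failure* and continue with zero carries. If no failure occurs, the equations (9) telescope to

$$\Big\|\sum_{j=1}^dx_jg_j\Big\|_\infty\le\sum_{i\ge0}G_i. \tag{10}$$

**Regularity.** Let $n_i=\min\{d,D_i\}$. For Step 0 of stratum $i$, use the sequence indexed by all of $[d]$, with $\eta_j=\pi_j$ and $\zeta_j=\mathbf 1[\ell_j=1]$. Replace $(g_j,\hat g_j)$ by zero for $j\notin S_i$. The list $\mathcal G_j$ is determined by $\pi_1,\dots,\pi_{j-1}$. The pair $(\pi_j,\ell_j)$ is independent of the earlier pairs, with $\mathbb E\pi_j=0$ and $\Pr[\ell_j=1]=1/10$. So this sequence is $n_i$-regular.

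For Step $r\ge1$, condition on $\pi$ and on $S_i^r$. The vectors are then fixed, and the $\zeta_j$ with $j\in S_i^r$ are independent with mean $1/4$. Moreover, $\eta_j$ has mean zero even when all rounds and all earlier signs are given. So the sequence indexed by $S_i^r$ is conditionally $|S_i^r|$-regular.

**The size of the errors.** Until $b_0$ is fixed, hidden constants do not depend on it. For $r\ge1$, we have $\mathbb E|S_i^r|\le2^{1-r}n_i$. Part 1 of Lemma 3.1, Jensen's inequality and (7) give, for all $i,r\ge0$,

$$\mathbb EG_{i,r}=O\big(2^{-r/4}\rho(n_i)\big).$$

In particular, $\mathbb EG_0=O(\rho(n_0))=O(b_0\Delta(d,N))$.

Now let $i\ge1$. We have $\rho(n_i)=O(b_i\sqrt N)$. By Lemma 3.2, every vector in the maximum defining $G_{i,r}$ lies in $Z\cap\hat Z$. So Part 2 of Lemma 3.1 applies as well, and

$$\mathbb EG_i=O\Big(\sqrt N\sum_{r\ge0}\min\{b_i^{-1/4},\,2^{-r/4}b_i\}\Big)=O\big(b_i^{-1/5}\sqrt N\big).$$

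Hence $\mathbb E\sum_{i\ge1}G_i=O(b_0^{-1/5}\sqrt N)$. Fix $b_0$ so large that this is at most $\theta\sqrt N/4$.

By Markov's inequality, with probability at least $1/2$ we have both

$$G_0\le4\,\mathbb EG_0\qquad\text{and}\qquad\sum_{i\ge1}G_i\le\theta\sqrt N.$$

In that event, no failure occurs. The second sum vanishes if $d\le N$, and $\sqrt N=\Delta(d,N)$ otherwise. So the right-hand side of (10) is $O(\Delta(d,N))$. •

# A Proof of Lemma 3.1

Let $W$ be $Z$ or $Z\cap\hat Z$. Note that $W\subseteq Z$ has all coordinates in $[-1,1]$. A *scale* is a number $\gamma\in\{2^{-1},2^{-2},\dots\}$.

A *net* is a non-random finite subset $M$ of $\mathbb R^N$ or of $\mathbb R^D$ that contains $0$. Each $w\in M$ defines a sequence $\tilde z_j=\langle w,g_j\rangle$ or $\tilde z_j=\langle w,\hat g_j\rangle$, respectively. We say that $M$ has *cost* at most $\ln|M|+\beta$ at scale $\gamma$ if the following holds on every outcome. For each $z\in W$, one of these sequences satisfies $|z_j-\tilde z_j|\le\theta\gamma$ for all but at most $\beta$ *exceptional* indices.

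**Claim A.1** *If each scale $\gamma$ has a net of cost at most $E_\gamma$, then*

$$\mathbb E\max_{z\in W}\Gamma(z)=O\Big(\sum_\gamma\gamma E_\gamma\Big).$$

**Proof of the Claim** Put $\psi_\gamma(a)=\operatorname{sgn}(a)\min\{\gamma,\max\{|a|-\gamma,0\}\}$. This function is 1-Lipschitz. For $|a|\le1$,

$$a=\sum_\gamma\psi_\gamma(a),\qquad|a|=\sum_\gamma|\psi_\gamma(a)|,\qquad\sum_\gamma\gamma\,\mathbf 1[|a|\ge\gamma/2]\le4|a|.$$

Therefore

$$\Gamma(z)\le\sum_\gamma\sum_j\Big(\eta_j\psi_\gamma(z_j)+\theta|\psi_\gamma(z_j)|-\frac{\gamma\zeta_j}{20}\mathbf 1[|z_j|\ge\gamma/2]\Big). \tag{11}$$

Fix $\gamma$. For a sequence $\tilde z$ from the net at this scale, put

$$\chi_j=\mathbf 1[|\tilde z_j|\ge3\gamma/4],\qquad X_j=\frac{\eta_j\psi_\gamma(\tilde z_j)}\gamma-\theta\chi_j,\qquad Y_j=\Big(4\theta-\frac{\zeta_j}{20}\Big)\chi_j.$$

Suppose that $|z_j-\tilde z_j|\le\theta\gamma$. If $\chi_j=0$, then $\psi_\gamma(z_j)=\psi_\gamma(\tilde z_j)=0$. If $\chi_j=1$, then $|z_j|\ge\gamma/2$ and

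$$\eta_j\psi_\gamma(z_j)+\theta|\psi_\gamma(z_j)|\le\eta_j\psi_\gamma(\tilde z_j)+3\theta\gamma.$$

In both cases, the summand in (11) is at most $\gamma(X_j+Y_j)$. For an exceptional index, it is at most $3\gamma\le\gamma(X_j+Y_j+6)$.

We have $|X_j|,|Y_j|\le3\chi_j$. Under the respective conditionings in (6), $\chi_j$ is determined, and both variables have mean at most $-\theta\chi_j$. Let $\lambda=\theta/9$. Since $e^a\le1+a+a^2$ for $|a|\le1$, each fixed member of the net satisfies

$$\mathbb E\,e^{\lambda\sum_jX_j}\le1\qquad\text{and}\qquad\mathbb E\,e^{\lambda\sum_jY_j}\le1.$$

By Jensen's inequality, the expected maximum over $M$ of either sum is at most $\lambda^{-1}\ln|M|$. Both maxima are nonnegative because $0\in M$. Summing over the scales proves the claim. •

**Claim A.2** *At each scale $\gamma$, the net $\{0\}$ has cost at most $n$. For every integer $q\ge1$, there is a net of cost at most*

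$$q\ln\big(e+2eN/q\big)+2n\exp(-\theta^2\gamma^2q/2). \tag{12}$$

*If $W=Z\cap\hat Z$ and always $\|\hat g_j\|_2\le\sigma$, there is also a net of cost at most*

$$2q\ln\big(e+eD/q\big)+4n\exp(-2\theta^2\gamma^2q^2/\sigma^2). \tag{13}$$

**Proof of the Claim** Indices with $(g_j,\hat g_j)=0$ are never exceptional. This gives the first assertion.

For (12), take the points of $\frac1q\mathbb Z^N$ with $\ell_1$-norm at most 1. There are at most $\binom{2N+q}q$ of them. Fix an outcome and $u$ with $\|u\|_1\le1$. Write $u$ as the mean of a random vector whose values are $0$ and the signed standard basis vectors, and average $q$ independent copies. By Hoeffding's inequality, each index is exceptional with probability at most $2\exp(-\theta^2\gamma^2q/2)$. Some realization has at most the expected number of exceptions.

For (13), take the points of $\frac1q\mathbb Z^D$ with $\ell_1$-norm at most 2. There are at most $\binom{2D+2q}{2q}$ of them. Given $\|y\|_1\le1$, round its coordinates independently and without bias to adjacent multiples of $1/q$. The expected $\ell_1$-norm is unchanged, so the result lies in the net with probability at least $1/2$. By Hoeffding's inequality, each index is exceptional with probability at most $2\exp(-2\theta^2\gamma^2q^2/\sigma^2)$. Conditioning on membership in the net at most doubles this probability. •

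**Proof of 1.** The case $n=0$ is trivial. Put $\Lambda=\ln(2+N/n)$, and write $\gamma=v\sqrt{\Lambda/n}$. The values of $v$ form a geometric progression.

For $v\le1$, use the net $\{0\}$. Then $\gamma E_\gamma\le v\rho(n)$.

For $v>1$, use (12) with $q=\lceil4\theta^{-2}\gamma^{-2}\ln(2v)\rceil$. There are at most $n/v^2$ exceptions. Moreover,

$$\frac n{v^2\Lambda}\le q=O\Big(\frac{n\ln(2v)}{v^2\Lambda}\Big),\qquad\ln(e+2eN/q)=O(\Lambda+\ln(2v)).$$

Hence $\gamma E_\gamma=O(\rho(n)\ln^2(2v)/v)$. Both ranges sum to $O(\rho(n))$, and Claim A.1 applies. •

**Proof of 2.** Put $\sigma=\sqrt{N/b}$, and write $\gamma=v/\sqrt N$. We distinguish three ranges.

**Case 1** $v<b^{-3}$. Use the net $\{0\}$. Then $\gamma E_\gamma\le16b^2v\sqrt N$, and these scales contribute $O(\sqrt N/b)$.

**Case 2** $v>b$. Use (12) with $q=\lceil8\theta^{-2}\gamma^{-2}\ln v\rceil$. Since $n\le16v^2N$, there are at most $32N/v^2$ exceptions. Also $N/v^2\le q=O(N\ln v/v^2)$. So $\gamma E_\gamma=O(\sqrt N\ln^2v/v)$, and these scales contribute $O(\sqrt N\ln^2b/b)$.

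**Case 3** $b^{-3}\le v\le b$. There are $O(\ln b)$ such scales. Every $z\in\hat Z$ satisfies $|z_j|\le\sigma$, so the net $\{0\}$ has cost zero if $\gamma>\sigma/\theta$.

If $\gamma\le\sigma/\theta$, use (13) with $q=\lceil2\sigma\sqrt{\ln b}/(\theta\gamma)\rceil$. There are at most $4nb^{-8}\le64Nb^{-6}$ exceptions. Furthermore, $\gamma q=O(\sigma\sqrt{\ln b})$ and $q\ge\sigma/\gamma\ge Nb^{-3/2}$. The last inequality gives $\ln(e+eD/q)=O(\ln b)$. Thus $\gamma E_\gamma=O(\sigma\ln^{3/2}b)$.

Altogether,

$$\sum_\gamma\gamma E_\gamma=O\big(\sqrt{N/b}\,\ln^{5/2}b\big)=O\big(b^{-1/4}\sqrt N\big),$$

and Claim A.1 completes the proof. •

# References

[1] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[2] P. Auer and P. M. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 36:147–181, 1999.

[3] N. Bansal and J. Spencer. On-line balancing of random inputs. *Random Structures & Algorithms*, 57:879–891, 2020.

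[4] J. Bourgain. An improved estimate in the restricted isometry problem. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 2116. Springer, 2014.

[5] M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. In *Proceedings of APPROX/RANDOM*, 2016.

[6] A. Gupta, V. Gurunathan, R. Krishnaswamy, A. Kumar, and S. Singla. Online discrepancy with recourse for vectors and graphs. arXiv:2111.06308, 2021.

[7] I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. arXiv:1507.01768, 2015.

[8] N. Klasner and H. U. Simon. General lower bounds on the query complexity within the exact learning model. Ruhr-Universität Bochum, September 1998.

[9] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[10] W. Maass and G. Turán. Lower bound methods and separation results for on-line learning models. *Machine Learning*, 9:107–145, 1992.

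[11] J. E. Olson and J. Spencer. Balancing families of sets. *Journal of Combinatorial Theory, Series A*, 25:29–37, 1978.

[12] G. Pisier. Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle 1980–1981*. École Polytechnique, 1981.

[13] M. Santha and U. V. Vazirani. Generating quasi-random sequences from semi-random sources. *Journal of Computer and System Sciences*, 33:75–87, 1986.

[14] J. Spencer. Six standard deviations suffice. *Transactions of the American Mathematical Society*, 289:679–706, 1985.
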